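# The Number of Band Depth Records in Integrated Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve in a functional time series is called a record if, when it arrives, it is one of the two least deep curves of the sample. Martínez-Hernández and Genton stated that, for integrated processes with symmetric innovations, the number of records divided by $\sqrt n$ has a model-free limit law. We show that this fails for the modified band depth, and we find the correct limit for the total number of records. It is an integral over the times at which a function-valued Brownian motion is its own least deep point. We do not assume symmetry. We do assume finite moments of all orders, bounded densities, rapidly decaying filter coefficients, and a regularity and nondegeneracy condition on the long-run covariance, which holds for the Brownian motion, Brownian bridge and Matérn covariances. Under the same assumptions, subsampling gives a record-based unit root test with asymptotically exact level.

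**Some key words:** Functional random walk; Functional unit root test; Local time; Modified band depth; Record curves; Subsampling.

**Short title:** Band Depth Records

## 1 Introduction

Many time series consist of curves, such as daily wind profiles or yearly mortality schedules. Before modeling such a series, one has to decide whether it has a stochastic trend. Counting records is an attractive way to do so, because the count depends only on ranks.

For scalar data the theory is classical. The number of upper records of a random walk with continuous symmetric steps is distribution-free, and has a half-normal limit after division by $\sqrt n$ (Feller, 1971; Majumdar and Ziff, 2008). Related unit root tests were proposed by Burridge and Guerre (1996) and Aparicio et al. (2006). Correlation between the steps can change the scale of the limit (Lacroix-A-Chez-Toine and Mori, 2020). For planar walks, Godrèche and Luck (2021, 2024) studied radial, convex and other records. In all these settings, an observation that has been overtaken stays overtaken.

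Martínez-Hernández and Genton (2019), henceforth MG, defined record curves through functional depth. Their Propositions 2 and 3 assert the half-normal limit for the upper records of functional random walks and $I(1)$ processes with symmetric innovations. Their Corollary 1 asserts a Maxwell limit for the total count and bases a test on it. The proofs treat the record times as a renewal process. However, depth is relative to the sample, so each new curve reorders the old ones, and the renewal structure is lost. We know of no later limit theorem for these records.

We work with the modified band depth (MBD) of López-Pintado and Romo (2009), the first of the two depths used by MG. Our contributions are:

1) a functional limit theorem, with a polynomial rate, for the total number of MBD records of an $I(1)$ process, under Assumptions 1–3 below and without symmetry;

2) a proof that no model-free limit exists, even among Gaussian random walks; and

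3) a record-based unit root test with asymptotically exact level under Assumptions 1–3.

Our moment and regularity assumptions are stronger than those of MG. We do not treat other depths, or the separate counts of upper and lower records.

Section 2 gives the model and the assumptions. Section 3 constructs the limit. Section 4 contains the main results, and Section 5 the test. Section 6 is a discussion. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Integrated functional time series

Let $\mathcal H=L^2(0,1)$, with norm $\|\cdot\|$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. As in MG and Beare et al. (2017), let
$$X_t-X_{t-1}=\sum_{j\ge0}\Phi_j\varepsilon_{t-j},$$
where the $\varepsilon_t$ are i.i.d. centered elements of $\mathcal H$ and the operators $\Phi_j$ satisfy $\sum_j j\|\Phi_j\|<\infty$. Put $\xi_t=\sum_j\Phi_j\varepsilon_t$, and suppose that $\xi_0(s)$ has positive finite variance for $0<s<1$.

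MBD depends only on pointwise ranks. We may therefore subtract a common curve from the data and divide all curves, including the $\Phi_j\varepsilon_t$, by the standard deviation of $\xi_0(s)$. The Beveridge–Nelson decomposition (Phillips and Solo, 1992) then reads
$$X_t=\sum_{i=1}^t\xi_i+\eta_t,\qquad \eta_t=-\sum_{j\ge0}\sum_{l>j}\Phi_l\varepsilon_{t-j},\qquad \mathbb E\,\xi_0(s)^2=1 .$$
Let $\gamma(s,s')=\mathbb E\,\xi_0(s)\xi_0(s')$, and let $\mathcal R$ be the reproducing kernel Hilbert space of $\gamma$. Put $\sigma(g)=\|\langle g,\xi_0\rangle\|_2$, so that $\sigma(g)\le\|g\|$. The following assumptions refer to the standardized curves, and $\alpha_0\in(0,1]$ is fixed.

**Assumption 1.** For all $p,q\ge1$, $\sup_s\|(\Phi_j\varepsilon_0)(s)\|_p\le C_{p,q}(1+j)^{-q}$. Also, $\int_0^{1-r}\mathbb E|\xi_0(s+r)-\xi_0(s)|^4\,ds\le Cr^{\alpha_0}$ for $0<r<1$.

**Assumption 2.** For every $s$, $\xi_0(s)$ has a density bounded by $C$, and $(\Phi_0\varepsilon_0)(s)$ has no atoms. If $\sigma(g)>0$, then $\langle g,\Phi_0\varepsilon_0\rangle$ has a density bounded by $C/\sigma(g)$.

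Call a compact interval $\mathcal T$ *regular* if, for all $p$ and all $s,s'\in\mathcal T$,
$$\|(\Phi_j\varepsilon_0)(s)-(\Phi_j\varepsilon_0)(s')\|_p\le C_{p}(1+j)^{-3}|s-s'|^{\alpha_0},$$
and if the functions in $C^{m_0}[0,1]$ supported in $\mathcal T$ embed continuously in $\mathcal R$. Here $m_0\ge1$ is a fixed integer, and the constants may depend on $\mathcal T$.

**Assumption 3.** One of the following holds.

(a) The interval $[0,1]$ is regular.

(b) Every compact interval in $(0,1)$ is regular, and $\gamma(s,s')\to0$ as $s'\to0$, for each $s\in(0,1)$.

**Example 1.** Let $\Phi_j=\phi_j\mathrm{Id}$, with $\phi_j$ decaying geometrically, $\phi_0\ne0$ and $\sum_j\phi_j\neq0$. Let the Karhunen–Loève scores of $\varepsilon_0$ be independent, with uniformly bounded densities and moments of each order after standardization. They may be skewed. Assumption 2 then holds, because a unit-variance linear combination of such scores has a bounded density (Rudelson and Vershynin, 2015). By Rosenthal's inequality, the other assumptions reduce to conditions on the covariance. Exponential and Matérn covariances satisfy (a), since $\mathcal R$ is a Sobolev space. Brownian motion and the Brownian bridge satisfy (b). In particular, the random walk simulated by MG (their Model 1) is covered for each of their three noise processes.

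### 2.2 Depth and records

For a curve $x$, define
$$S_t(x)(s)=\sum_{j\le t}\operatorname{sgn}\{x(s)-X_j(s)\},\qquad Q_t(x)=\frac{\|S_t(x)\|^2}{4t}.$$
If $a$ of the other curves lie above $X_i$ at $s$ and $b$ lie below, then $\binom a2+\binom b2$ bands miss $X_i$ at $s$ (cf. Sun et al., 2012). There are no pointwise ties, by Assumption 2. Hence the MBD of $X_i$ among $X_1,\dots,X_t$ is a constant minus $t\binom t2^{-1}Q_t(X_i)$. Definition 1 of MG thus takes the following form.

**Definition 1.** The curve $X_t$ is a record, and we write $R_t=1$, if at most one $i<t$ has $Q_t(X_i)>Q_t(X_t)$. Otherwise $R_t=0$. We put $N_n=\sum_{t\le n}R_t$ and $T_n=N_n/\sqrt n$.

We shall often use the elementary bounds
$$0\le Q_t(x)\le t/4,\qquad |Q_{t+1}(x)-Q_t(x)|\le1. \tag{1}$$

## 3 Definition of the Limit

The limit has two ingredients. One measures how far the least deep curve is pushed outward. The other converts this distance into a number of records.

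### 3.1 Records of scalar projections

Let $V_0=0$ and $V_m=\sum_{i=1}^m(\Phi_0+\dots+\Phi_{m-i})\varepsilon_i$. This is the process started from a zero past. For $g\in\mathcal H$, put $y_m=\langle g,V_m\rangle$ and $H_\ell[g]=\max_{0\le m\le\ell}y_m$. Let $N_\ell[g]$ be the number of $m\in\{1,\dots,\ell\}$ for which at most one $i\in[0,m)$ has $y_i>y_m$. Define
$$\rho_\ell(g)=\frac{\mathbb EN_\ell[g]}{\mathbb EH_\ell[g]},\qquad \rho(g)=\lim_{\ell\to\infty}\rho_\ell(g).$$

**Proposition 1.** *Under Assumptions 1 and 2, $\rho$ exists and is finite, positive and continuous on $\{\sigma>0\}$. For a random walk, that is, when $\Phi_j=0$ for $j\ge1$,*
$$\rho(g)=\frac{\sqrt2\,\{1+P(y_1<0)\}}{\sigma(g)}\exp\Big[\sum_{m\ge1}\frac{P(y_m>0)-1/2}{m}\Big].$$
*In particular, $\rho(g)=3/\{\sqrt2\,\sigma(g)\}$ for a symmetric random walk.*

Proof: See Appendix.

### 3.2 Records of the limiting Brownian motion

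Let $\{B_u\}$ be an $\mathcal H$-valued Brownian motion with $\mathbb E B_u(s)B_v(s')=\min(u,v)\gamma(s,s')$. Each $B_\cdot(s)$ is a standard Brownian motion; let $L^s_u(x)$ be its local time. Define
$$\mathsf S_u(x)(s)=\int_0^u\operatorname{sgn}\{x(s)-B_v(s)\}\,dv,\qquad \mathsf Q_u(x)=\frac{\|\mathsf S_u(x)\|^2}{4u},$$
$$M_u=\max_{v\le u}\mathsf Q_u(B_v),\qquad Y_u=M_u-\mathsf Q_u(B_u).$$
The gradient of $\mathsf Q_u$ at $B_u$ is
$$g_u=\bar L_uU_u,\qquad\text{where}\quad \bar L_u(s)=L_u^s\{B_u(s)\},\quad U_u=\mathsf S_u(B_u)/u .$$
Let $\mathcal Z=\{u:Y_u=0,\ \sigma(g_u)>0\}$. This set has Lebesgue measure zero, by Lemma 1 below.

As in (1), $\mathsf Q_u(x)$ is 1-Lipschitz in $u$. Hence $dM\ge-du$ everywhere, and $|dM|\le du$ on the open set $\{Y>0\}$. It follows that $K=\mathbb 1_{\mathcal Z}\,dM$ is a nonnegative measure without atoms, and $K[0,1]\le2$. It plays the role of the pushing term in Skorokhod's reflection problem.

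**Definition 2.** We put $G(u)=\int_0^u\rho(g_v)\,K(dv)$ and $G=G(1)$.

## 4 Properties of Functional Record Number

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $x$, $\liminf_nP(T_n>x)\ge P(G>x)$.*

*(ii) Let Assumption 3 hold as well. Then $0<G<\infty$ almost surely, $G$ has a continuous distribution function, and*
$$\{n^{-1/2}N_{\lfloor nu\rfloor}\}_{0\le u\le1}\overset d\longrightarrow\{G(u)\}_{0\le u\le1}\quad\text{in }D[0,1].$$
*Moreover, there are $c,C>0$ such that, for each $n$, the data and $B$ can be coupled with $P(|T_n-G|>n^{-c})\le Cn^{-c}$.*

Proof: See Appendix.

For a symmetric random walk, Proposition 1 gives
$$G=\frac3{\sqrt2}\int_0^1\frac{K(du)}{\sigma(g_u)}.$$
Thus a part of the scalar universality survives: the limit depends on the innovations only through their correlation function.

Some nondegeneracy condition is needed in (ii). For constant curves, the records are the classical ones, so there are of order $\sqrt n$ of them. But $\bar L_u=0$ whenever $Y_u=0$, and so $G=0$.

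The next result shows that the dependence on the correlation function is real.

**Proposition 2.** *Let $\{X_t\}$ be the random walk whose innovations take independent standard normal values on the $d$ intervals $((k-1)/d,k/d]$. There is an absolute constant $c>0$ such that, for all large $d$,*
$$\liminf_{n\to\infty}P(T_n>c\sqrt d)\ge c .$$

Proof: See Appendix.

Since $N_n$ is the sum of the upper and lower counts, the half-normal limits asserted by MG cannot hold for these walks when $d$ is large. Neither can the Maxwell limit, nor any other law that is free of the covariance.

We note that MG also impose a condition on depth ties, their Assumption 5. For MBD it already fails with constant curves: after a new maximum at a time $t\ge4$, the previous maximum ties with the second smallest observation. We use no such condition.

## 5 Application to Functional Unit Root Test

The test of MG rejects the $I(1)$ hypothesis for small values of $T_n$. Its critical value must depend on the model, but it can be obtained by subsampling (Politis and Romano, 1994; Romano and Wolf, 2001).

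Choose $m=m_n\to\infty$ with $m/n\to0$, and put $J=\lfloor n/m\rfloor$. Let $T^{(j)}$ be the statistic $T_m$ computed from $X_{(j-1)m+1},\dots,X_{jm}$ alone. At level $\alpha\in(0,1)$, reject when
$$\hat p_n=J^{-1}\sum_{j\le J}\mathbb 1\{T^{(j)}\le T_n\}\le\alpha .$$

**Corollary 1.** *Under Assumptions 1–3, $P(\hat p_n\le\alpha)\to\alpha$. Under any alternative for which $N_n=o_p(\sqrt{n/m})$, $P(\hat p_n\le\alpha)\to1$.*

Proof: See Appendix.

The test uses only pointwise ranks, and neither $\gamma$ nor $\rho$ has to be estimated. With $m=\lfloor\sqrt n\rfloor$, the power condition is $N_n=o_p(n^{1/4})$. This allows the logarithmic growth that MG state for stationary series, a statement that we do not re-examine here.

## 6 Discussion

Under Assumptions 1–3, the number of MBD records of an $I(1)$ process grows at the rate $\sqrt n$, as MG predicted, but its limit law is $G$. Near a record, the depth is approximately linear, so the records are locally those of a scalar projection. A reduction to one dimension was used heuristically for radial records by Godrèche and Luck (2021). Here the direction of projection is random and is built from local times, and it may vanish. Much of the proof consists in showing that few records occur when it nearly does.

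For long-run covariances of finite rank, we obtain only the lower bound in Theorem 1(i). Extremal depth and heavy-tailed innovations remain open. We have not studied the finite-sample behavior of the test.

## Appendix: Proofs

Assumptions 1 and 2 hold throughout, and $\mathcal F_t=\sigma(\varepsilon_i:i\le t)$. The constants $c,C>0$ may change from line to line. The symbol $\Gamma$ denotes a random variable with bounded moments of every order.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $Cn^{-c}$. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

We write $Z=O^*(b)$ if $\|Z\|_p\le C_{p,\epsilon}n^\epsilon b$ for all $p$ and $\epsilon>0$, uniformly in the parameters. Such bounds are preserved by products, by integration over $s$, and by maxima over polynomially many indices. Estimates stated for times up to $n$ also hold up to $3n$.

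Besides standard facts on Brownian local time (Revuz and Yor, 1999), we use three results.

**(A)** (Götze and Zaitsev, 2011, Theorem 2.) Let $Z_i$ be i.i.d. centered vectors in $\mathbb R^d$, whose covariance has extreme eigenvalues $\sigma_1^2\ge\sigma_d^2>0$, and let $p\ge2$. They can be coupled with i.i.d. Gaussian vectors of the same covariance so that the largest distance $\Delta$ between the first $n$ partial sums satisfies
$$\mathbb E\Delta^p\le C_pd^{C_p}(\sigma_1/\sigma_d)^p\,n\,\mathbb E|Z_1|^p.$$
If $d$, $\sigma_1/\sigma_d$ and all moments are bounded, letting $p$ grow slowly with $n$ gives $\Delta=O^*(1)$.

**(B)** (Bobkov and Götze, 2024, Lemma 6.1.) Consider $k\ge2$ i.i.d. standardized variables with density at most $M$ and third absolute moment $\beta_3$. The density of their sum is uniformly within $CM^2\beta_3/k$ of the $N(0,k)$ density $\varphi_k$.

**(C)** (Chen et al., 2015, Theorem 1.) Let $W^1,\dots,W^d$ be the coordinates of a Brownian motion whose correlation matrix has operator norm at most $p$. If each event $E_k$ depends only on $W^k$, then $P(\bigcap E_k)\le\prod P(E_k)^{1/p}$. The cited theorem is for Gaussian vectors, and it extends to paths by martingale approximation.

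### A.1 The limit process

**Lemma 1.** *With constants that do not depend on $\gamma$, the following hold on $[0,1]$.*

*(i) We have $\|g_u\|\le\Gamma$ and $|\mathsf Q_u(B_v)-\mathsf Q_u(B_{v'})|\le\Gamma|v-v'|^{2/5}$. Also,*
$$\|g_u-g_v\|+|Y_u-Y_v|+|M_u-M_v|\le\Gamma|u-v|^{4/25}.$$

*(ii) For $a\ge1$ and $y>0$, $P\{Y_u\le y,\ \sigma(g_u)\ge1/a\}\le Cay^{1/8}$.*

*(iii) For $u\ge1/2$ and each $s$, $P\{|g_u(s)|\le y\}\le C\sqrt y$.*

**Proof.** For each $s$, the maps $u\mapsto B_u(s)$ and $(u,x)\mapsto L^s_u(x)$ are $2/5$-Hölder with a constant $\Gamma(s)$. Also, $\mathsf S_u(x)(s)$ has derivative $2L_u^s\{x(s)\}$ in $x(s)$. So $\bar L_u(s)$ is $4/25$-Hölder in $u$. For $u<v$,
$$\bar L_u(s)\le\Gamma(s) u^{2/5},\qquad |U_u(s)-U_v(s)|\le\min\{2,\Gamma(s)|u-v|^{2/5}/u\}.$$
Integrating over $s$ gives (i).

For (ii), let $y=h^{0.58}<1$. If $u<h$, use $\mathbb E\|g_u\|\le Ch^{4/25}$. Otherwise, expanding the square gives, for $v\in[u-h,u]$,
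$$|\mathsf Q_u(B_v)-\mathsf Q_u(B_u)-\langle g_u,B_v-B_u\rangle|\le \int\Big[\Gamma(s)|B_v-B_u|^{7/5}+\frac{\sup_xL_u^s(x)^2}{u}|B_v-B_u|^2\Big]ds .$$
The ratio in the last term has bounded moments, by scaling. Replacing $g_u$ by $g_{u-h}$, we get
$$Y_u\ge\max_{u-h\le v\le u}\langle g_{u-h},B_v-B_u\rangle-\Gamma h^{0.66}.$$
Given the past up to $u-h$, the maximum is distributed as $\sigma(g_{u-h})\sqrt h\,|N(0,1)|$. Also, $P\{\|g_u-g_{u-h}\|>1/(2a)\}\le Cah^{4/25}$. So the probability in (ii) is at most $Cah^{0.08}\le Cay^{1/8}$.

For (iii), time reversal shows that $\bar L_u(s)$ is half-normal and that $U_u(s)$ has the arcsine law on $[-1,1]$. If $|g_u(s)|\le y$, one of the two is at most $\sqrt y$ in absolute value. ∎

By (ii) and Fubini's theorem, $\mathcal Z$ is almost surely a null set.

**Lemma 2.** *Let Assumption 3 hold. With probability at least $1-C\lambda^c$, the following is true. In case (b), $\sigma(g_u)>\lambda$ for all $u\in[\lambda,1]$. In case (a), every $u\in[\lambda,1]$ with $\sigma(g_u)\le\lambda$ and $\|U_u\|^2\ge0.3$ has either $U_u\ge1/4$ on all of $[0,1]$, or $U_u\le-1/4$ on all of $[0,1]$.*

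**Proof.** By scaling and a union bound over dyadic intervals, it suffices to treat $u\in[1/2,1]$ with $\sigma(g_u)\le\sqrt\lambda$.

Let $\mathcal T$ be a regular interval. Smoothing the local times at scale $r$ gives
$$\sup_{u,x}|L_u^s(x)-L_u^{s'}(x)|\le\{\Gamma(s)+\Gamma(s')\}r^{2/5}+Cr^{-2}\sup_u|B_u(s)-B_u(s')|.$$
For a suitable $r$, the right side has $L^p$ norm at most $C_p|s-s'|^{\alpha_0/6}$. By Kolmogorov's criterion, $\sup_{s\in\mathcal T,x}L_1^s(x)\le\Gamma$. By the same criterion, $g$, $U$ and $\bar L$ are $\theta$-Hölder on $[1/2,1]\times\mathcal T$ with constant $\Gamma$, where $\theta>0$ depends only on $\alpha_0$.

For $\phi\in\mathcal R$ we have $|\langle g,\phi\rangle|\le\|\phi\|_{\mathcal R}\,\sigma(g)$. Taking for $\phi$ a smooth bump of width $r$ and integral one, we obtain
$$\sup_{\mathcal T}|g_u|\le\Gamma r^\theta+Cr^{-m_0-1}\sigma(g_u).$$
We may assume that $\Gamma\le\lambda^{-\epsilon}$, for any fixed $\epsilon>0$. Then $\sup_{\mathcal T}|g_u|\le y:=\lambda^{c_1}$ for some $c_1>0$. Let $u'$ be the point nearest to $u$ in a grid of mesh $y^{2/\theta}$ on $[1/2,1]$. Passing from $u$ to $u'$ changes $g$, $U$ and $\bar L$ by at most $y$.

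*Case (b).* For any $d$, we can choose points $s_1,\dots,s_d$ whose correlation matrix has norm at most 2, and an interval $\mathcal T$ containing them. By (C) and Lemma 1(iii), the probability that $|g_{u'}(s_k)|\le2y$ for all $k$, at some grid point $u'$, is at most $Cy^{-2/\theta+d/4}$. Take $d$ large.

*Case (a).* Here $\sup|U_u|>1/2$. If the conclusion fails, continuity gives an interval of length $r=y^{1/(4m_0)}$ on which $1/4\le|U_u|\le1/2$. It contains $d$ consecutive points $s_k$ of the grid of mesh $r/(2d)$. At these points, $\bar L_{u'}\le5y$ and $|U_{u'}|\le0.6$.

The second inequality says that $B_\cdot(s_k)$ has spent time at least $0.1$ on each side of the level $B_{u'}(s_k)$. Let $\tau_x^s$ be the hitting time of $x$ by $B_\cdot(s)$. It follows that $B_{u'}(s_k)\in E^{s_k}_{u'}$, where
$$E^s_v=\{x:\tau^s_x\le v-0.1,\ L^s_{\tau_x^s+0.05}(x)\le5y\}.$$
This set increases with $v$ and is determined by the path up to time $v-0.05$. By the strong Markov property, $\mathbb E\,\mathrm{Leb}(E_1^s)\le Cy$. So, outside an event of probability $Cy^{1/2}/r\le Cy^{1/4}$, we have $\mathrm{Leb}(E^s_1)\le\sqrt y$ at all grid points $s$.

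Testing $\sum_k a_k\xi_0(s_k)$ against a sum of disjoint bumps with heights $a_k$ shows that the matrix $\{\gamma(s_k,s_l)\}$ has smallest eigenvalue at least $cr^{2m_0}$. Given the past up to $u'-0.05$, the vector $\{B_{u'}(s_k)\}_k$ therefore has density at most $Cr^{-m_0d}$. Summing over $u'$ and over the position of the points bounds the remaining probability by $Cy^{-2/\theta}r^{-1}y^{d/4}$. Take $d$ large. ∎

### A.2 Coupling and linearization

For a small $\delta\in(0,1/16]$, fixed in the next lemma, define the $\mathcal F_t$-measurable curves
$$\hat L_t(s)=\frac{\#\{j\le t:|X_j(s)-X_t(s)|\le n^{1/2-\delta}\}}{2n^{1-\delta}},\qquad \hat g_t=\hat L_t\,S_t(X_t)/t .$$

**Lemma 3.** *The data and $B$ can be coupled so that, w.h.p., for all $i\le t\le n$,*
$$\|n^{-1/2}X_t-B_{t/n}\|+\|\hat g_t-g_{t/n}\|+|Q_t(X_i)/n-\mathsf Q_{t/n}(B_{i/n})|\le n^{-c}.$$
*Under Assumption 3(a), also $|S_t(X_t)(s)/n-\mathsf S_{t/n}(B_{t/n})(s)|\le n^{-c}$ for almost all $s$.*

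**Proof.** Average $\xi_i$ over $d$ equal cells, and add independent $N(0,d^{-2})$ noise to each average. Apply (A) with $p=4$ to these vectors. After division by $\sqrt n$, the error has $L^4$ norm at most $Cd^Cn^{-1/4}$. Realize the Gaussian sums as cell averages of $B$ plus independent noise.

By Assumption 1 and the inequalities of Doob and Rosenthal, the averaging and the noise cost at most $Cd^{-c}$ in $L^4(ds\,dP)$. Also, $\max_t|\eta_t(s)|=O^*(1)$. Taking $d$ to be a small power of $n$, we find that
$$D(s)=\sup_{0<u\le1}|n^{-1/2}X_{\lceil nu\rceil}(s)-B_u(s)|\quad\text{satisfies}\quad\int\mathbb ED(s)^4ds\le Cn^{-c_0}.$$
The occupation formula gives, at each $s$,
$$|S_t(X_i)/n-\mathsf S_{t/n}(B_{i/n})|\le\Gamma D,\qquad|\hat L_t-\bar L_{t/n}|\le\Gamma(n^{-2\delta/5}+n^\delta D).$$
As in Lemma 1(i), the first bound implies $\bar L_{t/n}|S_t(X_t)/t-U_{t/n}|\le\Gamma D^{2/5}$. Choose $\delta=\min(c_0/8,1/16)$, integrate over $s$, and use Markov's inequality.

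Under 3(a), Kolmogorov's criterion shows that $D$ is Hölder in $s$, with a constant that is $O^*(1)$. Hence $\sup_sD(s)\le n^{-c}$ w.h.p. The local times are bounded by $\Gamma$ uniformly in $s$, which gives the last claim. ∎

Uniform approximation of occupation counts by local time is known for scalar linear processes (Duffy, 2016). We need a version with a rate. Put $\nu_t^s(I)=\#\{j\le t:X_j(s)\in I\}$.

**Lemma 4.** *Uniformly over intervals $I$ of length at most $n^{1/2-\delta}$ with an endpoint at $X_t(s)$,*
$$\nu^s_t(I)=\sqrt n\,|I|\,\hat L_t(s)+(1+|I|)\,O^*(n^{1/2-\delta/3}).\tag2$$
*Moreover, $|Q_t(X_i)-Q_t(X_{i-1})|=O^*(\sqrt n)$. For $\tau\le i\le\tau+\ell$ and $\ell\le n^{1/4}$,*
$$Q_\tau(X_i)-Q_\tau(X_\tau)=\sqrt n\,\langle\hat g_\tau,X_i-X_\tau\rangle+O^*(\ell n^{1/2-\delta/3}).\tag3$$

**Proof.** Fix $s$, omit it from the notation, and put $w_j=\sum_{i\le j}\xi_i$. By (A), there is an auxiliary Brownian motion $W$, with local time $L$, such that $w_j$ and $X_j$ are within $O^*(1)$ of $W_v$ for $|v-j|\le1$. In particular, uniformly over all intervals,
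$$\nu_t(I)=(1+|I|)\,O^*(\sqrt t).\tag4$$

Let $k=\lceil n^{1/8}\rceil$ and $k'=\lceil\sqrt k\rceil$. Obtain $X_j'$ from $X_j$ by cutting the series for $\eta_j$ after $k'$ terms. Then $|X_j-X_j'|\le1/n$ w.o.p. For $j>k$, $X'_j$ is the sum of three independent terms: $w_{j-k}$, $w_{j-k'}-w_{j-k}$, and a term whose $L^p$ norms are $O(\sqrt{k'})$.

For a fixed interval $I$ with $|I|\le2$ and $x\in I$, (B) and the bound $|\varphi_k'|\le C/k$ give
$$p_j:=P(X_j'\in I\mid\mathcal F_{j-k})=|I|\varphi_k(x-w_{j-k})+O(\sqrt{k'}/k).$$
Both $p_j$ and the main term are $O(n^{-A})$ for every $A$, unless $|x-w_{j-k}|\le n^\epsilon\sqrt k$. The latter happens for $O^*(n^\epsilon\sqrt{kn})$ indices $j$. Replacing $w$ by $W$ and the sum by an integral, we get
$$\sum_{k<j\le t}p_j=|I|\int\varphi_k(x-z)L_t(z)\,dz+O^*(n^{15/32})=|I|L_t(x)+O^*(n^{15/32}).$$
The last step uses $|L_t(x)-L_t(z)|\le\Gamma\sqrt n\,(|x-z|/\sqrt n)^{2/5}$.

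Along each residue class modulo $k$, the variables $\mathbb 1\{X_j'\in I\}-p_j$ are martingale differences, with total conditional variance $O^*(\sqrt n)$. By Freedman's inequality, their total sum is $O^*(kn^{1/4})$. Take a union bound over endpoints in $n^{-1}\mathbb Z\cap[-n,n]$, and use monotonicity in $I$. This gives $\nu_t(I)=|I|L_t(x)+O^*(n^{15/32})$ for all intervals of length at most one.

Splitting longer intervals and using the Hölder bound again, we obtain
$$\nu_t(I)=|I|L_t(x)+(1+|I|)\,O^*(n^{1/2-\delta/3})\qquad(|I|\le2n^{1/2-\delta},\ x\in\bar I).$$
Applying this to the given interval and to the interval that defines $\hat L_t$ proves (2).

Finally, with $\Delta=S_\tau(X_i)-S_\tau(X_\tau)$,
$$Q_\tau(X_i)-Q_\tau(X_\tau)=\frac{\langle S_\tau(X_\tau),\Delta\rangle}{2\tau}+\frac{\|\Delta\|^2}{4\tau}.$$
Up to $O(1)$, $\Delta(s)$ is twice the signed count of the interval from $X_\tau(s)$ to $X_i(s)$, whose length is $O^*(\sqrt\ell)$. Using (2) in the first term and (4) in the second proves (3). The bound for consecutive curves follows from (4) in the same way. ∎

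### A.3 Counting records in windows

Let $\mathcal G_a=\{g:\|g\|\le a,\ \sigma(g)\ge1/a\}$. In this subsection, $\ell$ is large, $n$ lies between $\ell^4$ and a fixed power of $\ell$, and
$$1\le a\le\ell^{0.01},\qquad b=\ell^{0.02},\qquad k=\lceil\ell^{0.2}\rceil .$$
Let $V^{(\tau)}$ be the copy of $V$ built from $\varepsilon_{\tau+1},\varepsilon_{\tau+2},\dots$. Then
$$X_{\tau+m}-X_\tau=V_m^{(\tau)}+P_{\tau,m},\qquad P_{\tau,m}=\sum_{i\ge0}(\Phi_{i+1}+\dots+\Phi_{i+m})\varepsilon_{\tau-i}.$$
The increments of $V$ have the same decomposition, with a truncated sum.

By Assumption 1, the following holds w.o.p., simultaneously for all $g\in\mathcal G_a$ and all times involved:

- every one-step increment of $\langle g,X\rangle$ and of $\langle g,V^{(\tau)}\rangle$ is at most $b$ in absolute value;
- $|\langle g,P_{\tau,m}\rangle|\le b$, including for $m=\infty$;
- $|\langle g,P_{\tau,m}-P_{\tau,\infty}\rangle|\le\ell^{-6}$ for $m\ge b$.

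We work on this event. Its complement makes a negligible contribution to every expectation below.

For $g\in\mathcal G_a$, $y_m$ differs from $\sum_{i\le m}\langle g,\xi_i\rangle$ by $O^*(a)$. The inequalities of Berry–Esseen and Doob give
$$\mathbb EH_\ell[g]\ge c\sqrt\ell/a,\qquad\|H_{2\ell}[g]\|_2\le Ca\sqrt\ell,\qquad P(y_k\ge6b^2)\ge1/3.\tag5$$
By Assumption 2,
$$P(|y_i-y_j|\le\ell^{-4}\text{ for some }0\le i<j\le\ell)\le C/\ell.\tag6$$

A *trial* at a stopping time $m$ succeeds if $\langle g,V_k^{(m)}\rangle\ge6b^2$. This has conditional probability at least $1/3$, and then the projected process rises by at least $5b^2$ in the next $k$ steps.

At each time counted by $N_\ell[g]$, $y$ is within $b$ of its running maximum. Make trials at successive such times, at least $k$ apart. Each success raises the maximum by at least one, so $\mathbb EN_\ell[g]\le3(k+1)(\mathbb EH_{2\ell}[g]+1)$. In the other direction, $H_\ell[g]\le bN_\ell[g]$. Hence
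$$\tfrac12\ell^{-0.02}\le\rho_\ell(g)\le C\ell^{0.22}.\tag7$$

Now consider $\mathcal F_t$-measurable *scores* $q_t(i)=O^*(n)$, $i\le t$, and $\mathcal F_t$-measurable curves $\mathsf g_t$. Define $R_t$ from the scores as in Definition 1, and let
$$\kappa_t=\{q_t(t)-\max_{i<t}q_t(i)\}^+,\qquad \kappa_1=0.$$
Let $\tau_1$ be the first time $t\ge2$ with $R_t=1$ and $\mathsf g_t\in\mathcal G_a$, and let $\tau_{j+1}$ be the first such time after $\tau_j+\ell$. Let $J$ be the number of $\tau_j\le n$. Let $r_j$ and $h_j$ be the sums of $R_t$ and of $\kappa_t$ over the window $[\tau_j,\tau_j+\ell]$.

**Lemma 5.** *Suppose that $\mathbb E\sum_{t\le n+\ell}\kappa_t\le Ca\sqrt n$. Suppose also that, w.o.p., $|q_t(i)-q_t(i-1)|\le b$ for all $i\le t$, and that for $\tau\le t\le\tau+\ell$,*
$$|q_t(i)-q_\tau(i)|\le\ell^{-6}\quad(i\le\tau),$$
$$|q_t(i)-q_\tau(\tau)-\langle\mathsf g_\tau,X_i-X_\tau\rangle|\le\ell^{-6}\quad(\tau\le i\le t).$$
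*Then $\mathbb EJ\le Ca^2\sqrt{n/\ell}$. For $\mathcal F_{\tau_j}$-measurable weights with $|\omega_j|\le1$,*
$$\mathbb E\Big|\sum_{j\le J}\omega_j\{r_j-\rho_\ell(\mathsf g_{\tau_j})h_j\}\Big|\le C\sqrt n\,\ell^{-1/5}.$$
*The same holds with $V$ in place of $X$.*

**Proof.** Fix a window, and write $\tau=\tau_j$, $g=\mathsf g_\tau$ and $y_m=\langle g,V^{(\tau)}_m\rangle$. Let $r_j^*$ and $h_j^*$ be $N_\ell[g]$ and $H_\ell[g]$ computed from this path.

At any time, the two largest scores differ by at most $b$, because the best index has a neighbor. Since $\tau$ is a record time, $\kappa_\tau\le b$ and $\max_{i\le\tau}q_\tau(i)\le q_\tau(\tau)+b$. If the scores are replaced by their approximations in the hypothesis, the sum of the later $\kappa_t$ telescopes. This gives $|h_j-h_j^*|\le Cb$.

To compare the counts, subtract $q_\tau(\tau)+\langle g,P_{\tau,\infty}\rangle$ from all scores. Throughout the window:

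- the score of $\tau+i$ is within $2b+1$ of $y_i$, and within $2\ell^{-6}$ of it if $i\ge b$;
- all indices below $\tau+b$ have scores at most $2b^2$;
- the indices $\tau-1$ and $\tau$ have scores at least $-2b-1$.

Let $T$ be the first $m$ with $y_m>4b^2$. Then $y_{T-1}>3b^2$. So, after time $T$, the two largest scores and the two largest values of $y$ are all attained at indices $i\ge b$. Outside the event in (6), the two kinds of records therefore coincide after $T$.

Up to time $T$, a record of either kind requires $y_m\ge-5b$. A successful trial at such a time forces $T\le m+k$. So the number of these times is at most $k+1$ times the number of trials up to the first success, which has conditional mean at most 3. Hence $|r_j-r_j^*|$ is bounded by a variable with conditional mean at most $Ck$, given $\mathcal F_{\tau_j}$.

By (5),
$$\frac{c\sqrt\ell}{a}\,\mathbb EJ\le\mathbb E\sum_{j\le J} h_j^*\le Ca\sqrt n+Cb\,\mathbb EJ,$$
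which proves the bound on $\mathbb EJ$. By (7), replacing $(r_j,h_j)$ by $(r_j^*,h_j^*)$ costs at most $C\ell^{0.24}\,\mathbb EJ\le C\sqrt n\,\ell^{-0.24}$.

Finally, the variables $\omega_j\{r_j^*-\rho_\ell(\mathsf g_{\tau_j})h_j^*\}$ are martingale differences, by the definition of $\rho_\ell$. Their conditional second moments are at most $C\ell^2$. So their sum has $L^2$ norm at most $C\ell(\mathbb EJ)^{1/2}\le C\sqrt n\,\ell^{-0.24}$, because $n\ge\ell^4$. ∎

**Proof of Proposition 1.** Apply Lemma 5 to $V$, with $q_t(i)=\langle g,V_i\rangle$, $\mathsf g_t=g\in\mathcal G_a$ and $\omega_j=1$. The windows cover all records after the initial ones, and the sum of the $\kappa_t$ is the running maximum. Thus, for $\ell^4\le n\le\ell^{16}$,
$$|\mathbb EN_n[g]-\rho_\ell(g)\,\mathbb EH_n[g]|\le C\sqrt n\,\ell^{-1/5}.$$
By (5), $|\rho_n(g)-\rho_\ell(g)|\le C\ell^{-1/6}$. Iterating along $\ell,\ell^4,\ell^{16},\dots$ extends this to all $n\ge\ell^4$. So $\rho(g)$ exists, and it is finite and positive by (7).

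Let $g,g'\in\mathcal G_a$ with $\|g-g'\|\le\ell^{-6}$. The two projected paths differ by at most $\ell^{-5}$ up to time $\ell$, w.o.p. By (6), the expectations of $N_\ell$ and of $H_\ell$ for $g$ and $g'$ differ by at most $C$. We conclude that
$$|\rho(g)-\rho_\ell(g)|\le C\ell^{-1/6},\qquad|\rho(g)-\rho(g')|\le C\ell^{-1/6},\tag8$$
and so $\rho$ is continuous.

For a random walk, let $\pi_m=P(y_1>0,\dots,y_m>0)$ and $\pi_0=1$. We use time reversal and the Sparre Andersen identities (Feller, 1971, XII.7–8). The probability that $y_m$ is the largest value so far is $\pi_m$, and the probability that it is the second largest is $P(y_1<0)\pi_{m-1}$. Moreover,
$$\sum_m\pi_mz^m=(1-z)^{-1/2}\exp\sum_{m\ge1}\frac{z^m}m\{P(y_m>0)-\tfrac12\}.$$
At $z=1$, the series in the exponent converges absolutely, by the Berry–Esseen inequality; call its sum $\Sigma$. Karamata's theorem gives $\sum_{m\le\ell}\pi_m\sim2e^\Sigma\sqrt{\ell/\pi}$. Since $\mathbb EH_\ell[g]\sim\sigma(g)\sqrt{2\ell/\pi}$, the formula follows. ∎

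### A.4 Records with a nondegenerate gradient

Let $\chi(x)=\min\{1,(x-2)^+\}$ and $w_a(g)=\chi\{a\sigma(g)\}\,\chi(a/\|g\|)$, with $w_a(0)=0$. This function is $Ca$-Lipschitz and vanishes outside $\mathcal G_{a/2}$. It increases to $\mathbb 1\{\sigma>0\}$ as $a\to\infty$. Put
$$G_a(u)=\int_0^uw_a(g_v)\rho(g_v)\,K(dv),\qquad G_a=G_a(1).$$
Taking $\ell$ of order $a^{100}$ in (7) and (8) gives $G_a\le Ca^{22}$.

**Lemma 6.** *There is $\beta_0>0$ such that, on the coupling of Lemma 3, for fixed $u\in(0,1]$ and $1\le a\le n^{\beta_0}$, w.h.p.*
$$\Big|n^{-1/2}\sum_{t\le nu}w_a(g_{t/n})R_t-G_a(u)\Big|\le n^{-c}.$$

**Proof.** Let $\ell=\lceil n^{100\beta_0}\rceil$, with $\beta_0$ so small that the errors $n^{-c}$ in Lemma 3 are below $\ell^{-201}$. Take $q_t(i)=Q_t(X_i)/\sqrt n$ and $\mathsf g_t=\hat g_t$. With $M_t'=\max_{i\le t}Q_t(X_i)$, (1) gives
$$|\sqrt n\,\kappa_t-(M_t'-M'_{t-1})|\le1.\tag9$$
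So $K_n=n^{-1/2}\sum_{t\le n}\kappa_t\delta_{t/n}$ has mass at most 2. By (1), (9) and Lemma 4, the hypotheses of Lemma 5 hold if $\beta_0$ is small enough.

We may assume that $\Gamma\le\ell$ in Lemma 1(i). Then $\|\hat g_{\tau_j}-g_{t/n}\|\le\ell^{-6}$ throughout the $j$th window. Also, every record time $t\ge2$ with $w_a(g_{t/n})>0$ lies in a window.

Put $f=w_a\rho$. By (7) and (8), $f\le C\ell^{0.22}$, and $f$ changes by at most $C\ell^{-1/6}$ over distances $\ell^{-6}$. Apply Lemma 5 with $\omega_j=w_a(\hat g_{\tau_j})\mathbb 1\{\tau_j\le nu\}$. By (8) and Markov's inequality, w.h.p.
$$n^{-1/2}\sum_{t\le nu}w_a(g_{t/n})R_t=\int_0^uf(g_v)\,K_n(dv)+O(\ell^{-1/10}).$$

It remains to replace $K_n$ by $K$. Divide $(0,u]$ into equal blocks of length about $\ell^{-200}$. On each block, $Y$ and $g$ vary by at most $C\ell^{-31}$. Call a block *active* if $Y\le\ell^{-24}$ and $\sigma(g)\ge1/a$ at its left endpoint. By Lemma 1(ii), the active blocks have total length at most $1/\ell$ w.h.p.

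On an inactive block, either $f(g_v)$ vanishes, or $Y>\ell^{-24}/2$ throughout. In the second case neither $K$ nor, by Lemma 3, $K_n$ charges the block.

On an active block $I$, both $K(I)$ and $K_n(I)$ are within $C|I|$ of the increment of $M$. For $K$, this holds because $\sigma(g_v)>0$ on $I$ and $|dM|\le dv$ on $\{Y>0\}$. For $K_n$, it follows from (9) and Lemma 3. So the two integrals differ by at most $C\ell^{-1/6}+C\ell^{0.22}/\ell$. ∎

### A.5 Records with a nearly vanishing gradient

Under Assumption 3(a), Lemma 2 leaves one possibility for such a record: the curve lies well above, or well below, the pointwise median at every $s$. By symmetry, we consider the first case. For $h=\lceil n^\epsilon\rceil$, put
$$A_t=\int\nu_t^s\big((X_t(s),X_t(s)+h)\big)\,ds .$$

**Lemma 7.** *Let Assumption 3(a) hold, let $0<\beta<1/4$, and let $\epsilon$ be sufficiently small. The expected number of record times $t\le n$ such that $S_t(X_t)\ge t/5$ almost everywhere and $A_t\le n^{1/2-\beta}$ is at most $Cn^{1/2-c}$.*

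**Proof.** By Kolmogorov's criterion, $\sup_s|X_{t+m}(s)-X_t(s)|=O^*(\sqrt m)$ and $\sup_s|P_{t,m}(s)|=O^*(1)$. Put
$$O_t(r)=\int\nu_t^s\big([X_t(s)-r,X_t(s)+r]\big)\,ds.$$

*Step 1.* We show that, w.o.p., for all $t\le n$ and all integers $r\in[h,n]$,
$$O_t(r)\le hr(A_t+r).\tag{10}$$
Let $W$ be a standard Brownian motion and $I$ a unit interval. Cover the times at which $W$ is within $2r$ of $I$ by successive windows of length $r^2$, each starting at such a time. The time spent in $I$ during a window has conditional mean at least $cr$ and conditional second moment at most $Cr^2$. So it exceeds $cr$ with conditional probability at least $c$.

W.o.p., this happens for at least $cj$ of the first $j$ windows, for every $j\ge\sqrt h$. Therefore, up to any time, the time spent within $2r$ of $I$ is at most
$$Cr\big\{(\text{time spent in }I)+\sqrt h\,r\big\}.$$
Take a union bound over $r$ and over the intervals $I\subset[-n,n]$ with integer endpoints. Couple $X_\cdot(s)$ with $W$ by (A), with error at most $h/4$ w.o.p., and choose $I$ in the middle half of $(X_t(s),X_t(s)+h)$. This proves (10) for the integrands, with $h/2$ as the leading factor, w.o.p. for each $s$. The exceptional $s$ have measure at most $1/n$ w.o.p., and (10) follows.

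*Step 2.* Let $\lambda$ run over the powers of two from $\lambda_0\in[h^4,2h^4)$ to $2n^{1/2-\beta}$. Call a time counted in the lemma a *$\lambda$-time* if $\lambda/2<A_t\le\lambda$, dropping the lower bound when $\lambda=\lambda_0$. We show that, w.o.p., each block $[j\lambda^2,(j+1)\lambda^2)$ contains at most $Ch^6\lambda$ of the $\lambda$-times. This is trivial for $\lambda_0$, so let $\lambda>\lambda_0$.

Let $\Pi_t$ be $2t$ plus the sum of the two largest of the $Q_t(X_i)$, $i\le t$. By (1), $\Pi_t$ is nondecreasing. Let $\tau$ be the first $\lambda$-time in the block. For $\tau-1\le i\le\tau+2\lambda^2$, the curve $X_i$ is uniformly within $h\lambda$ of $X_\tau$. So, by (10),
$$|Q_\tau(X_i)-Q_\tau(X_\tau)|\le O_\tau(h\lambda)\le2h^3\lambda^2 .$$
Taking $i=\tau-1$ shows that the second largest score at time $\tau$ is at least $Q_\tau(X_\tau)-2h^3\lambda^2$. Taking the later $i$ then gives
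$$\Pi_{\tau+2\lambda^2}-\Pi_\tau\le Ch^3\lambda^2.$$

Next, let $k=h^3$. The curve $k^{-1/2}V_k$ converges in law to $B_1$ in $C[0,1]$, and the constant function 2 lies in $\mathcal R$, hence in the support of $B_1$. So $V_k\ge2h$ everywhere with probability at least $c$.

If this happens for $V_k^{(t)}$ at a $\lambda$-time $t$, then $X_{t+k}\ge X_t+h$ everywhere. Since $S_t(X_t)\ge t/5$, we get
$$Q_t(X_{t+k})-Q_t(X_t)\ge A_t/5\ge\lambda/10.$$
As $X_t$ is a record, it follows that $\Pi_{t+k}-\Pi_t\ge\lambda/10$.

Make such trials at successive $\lambda$-times of the block, at least $k$ apart. At most $Ch^3\lambda$ of them can succeed, so w.o.p. there are at most $Ch^3\lambda$ trials. Each accounts for at most $k+1$ of the $\lambda$-times, which proves the claim.

*Step 3.* Suppose that the block starting at $t_0=j\lambda^2$, $j\ge1$, contains a $\lambda$-time $\tau$. Then $O_{t_0}(\lambda)\le O_\tau(2h\lambda)\le Ch^3\lambda^2$. So the event
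$$E_s=\big\{\nu^s_{t_0}([X_{t_0}(s)-\lambda,X_{t_0}(s)+\lambda])\le2Ch^3\lambda^2\big\}$$
occurs for a set of $s$ of measure at least $1/2$. By Fubini's theorem, the probability of this is at most $C\sup P(E_s\cap E_{s'})$, the supremum being over $|s-s'|\ge1/16$. For these pairs, $|\gamma(s,s')|\le\bar\gamma$ for some $\bar\gamma\in(0,1)$, by the eigenvalue bound in the proof of Lemma 2.

Couple $\{X_\cdot(s),X_\cdot(s')\}$ with a planar Brownian motion by (A), with error at most $\lambda/4$ w.o.p. On $E_s$, the corresponding coordinate $W$ spends time at most $Ch^3\lambda^2$ within $\lambda/2$ of $W_{t_0}$ during $[0,t_0]$.

The time-reversed path then has local time at most $Ch^3\lambda$ at half of the levels $|x|\le\lambda/2$. Its local time at $x$ is distributed as $(|W_{t_0}|-|x|)^+$. So this event has probability at most $Ch^3\lambda/\sqrt{t_0}=Ch^3j^{-1/2}$. By (C),
$$P(E_s\cap E_{s'})\le Ch^6j^{-1/(1+\bar\gamma)}.$$

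Summing over $j\le n/\lambda^2$ and using Step 2, we find that the expected number of $\lambda$-times is at most
$$Ch^{12}\lambda\,(n/\lambda^2)^{\bar\gamma/(1+\bar\gamma)}=Ch^{12}\sqrt n\,(\lambda/\sqrt n)^{(1-\bar\gamma)/(1+\bar\gamma)} .$$
Sum over $\lambda$ and take $\epsilon$ small. ∎

### A.6 Proofs of the main results

**Proof of Theorem 1.** For fixed $a$, Lemma 6 gives $T_n\ge G_a-o_p(1)$. Since $G_a\uparrow G$, part (i) follows. From now on, Assumption 3 holds.

*The omitted records.* Fix a small $\beta>0$, and put $a=n^\beta$ and $\lambda=3/a$. We claim that, w.h.p.,
$$\#\{t\in[\lambda n,n]:R_t=1,\ w_a(g_{t/n})<1\}\le n^{1/2-c}.\tag{11}$$
W.h.p. $\sup_u\|g_u\|\le a/3$, so each time counted in (11) has $\sigma(g_{t/n})<\lambda$. In case (b), Lemma 2 shows that there are none.

Consider case (a). The average of $\|S_t(X_i)\|^2$ over $i\le t$ is $(t^2-1)/3$. Hence a record has $\|S_t(X_t)\|^2\ge t^2/3-O(t)$. For small $\beta$, Lemma 3 gives $\|U_{t/n}\|^2\ge0.3$. By Lemmas 2 and 3, either $S_t(X_t)\ge t/5$ almost everywhere, or the same is true for the process $-X$.

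In the first case, since constants belong to $\mathcal R$,
$$\int\hat L_t\le5\int\hat g_t\le C\sigma(\hat g_t)\le C\lambda.$$
By (2), $A_t\le n^{1/2-\beta/2}$ if $\beta$ and $\epsilon$ are small. Lemma 7, applied to $X$ and to $-X$, now proves (11).

*The early records.* By (11), Lemma 6 and the bound $G_a\le Ca^{22}$, we have $N_n-N_{\lfloor n/2\rfloor}\le Cn^{1/2+22\beta}$ w.h.p., for every small $\beta$. Sum this over the scales $n,n/2,n/4,\dots$ down to $n^{1/3}$. It follows that $N_n\le n^{1/2+\epsilon'}$ w.h.p., for every $\epsilon'>0$. In particular, $N_{\lceil\lambda n\rceil}\le n^{1/2-\beta/4}$ w.h.p. So, for every small $\beta$ and fixed $u$, w.h.p.
$$|n^{-1/2}N_{\lfloor nu\rfloor}-G_{n^\beta}(u)|\le n^{-c}.\tag{12}$$

*Convergence.* Using (12) with $\beta$ and with $\beta/2$ gives $G_{n^\beta}-G_{n^{\beta/2}}\le2n^{-c}$ w.h.p. This statement concerns $B$ alone. Applying it with $n^2,n^4,\dots$ in place of $n$ and summing, we get $G-G_{n^\beta}\le Cn^{-c}$ w.h.p.

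Hence $G<\infty$, and (12) holds with $G(u)$ in place of $G_{n^\beta}(u)$. This gives the stated rate. The processes are nondecreasing and $G(\cdot)$ is continuous, so the convergence is uniform in $u$, in probability.

*Positivity.* By scaling, $G(u)$ has the law of $\sqrt u\,G$. So $P(G>0)=P\{G(u)>0\text{ for all }u>0\}$, which is 0 or 1 by Blumenthal's law. It suffices to show that $G(1.05)>0$ with positive probability.

Let $\phi_u(s)=\sin2\pi(u+s)$ for $u\le1$. On $[1,1.05]$, let $\phi_u$ move linearly to the curve $2\operatorname{sgn}\sin2\pi s$. For this path, $M_1=1/12$ and $M_{1.05}=1.05/4$. Also $\int U_u\,ds=0$, because $\phi_u(s+1/2)=-\phi_u(s)$.

For almost every $s$, the path $\phi_\cdot(s)$ spends zero time at each level. So these quantities are continuous at $\phi$ in $C([0,1.05];\mathcal H)$, uniformly for $u\in[1,1.05]$. Assumption 3 gives $\sigma(g)>0$ for $g\ne0$, so $B$ has full support among the paths that start at 0. With positive probability, therefore,
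$$M_{1.05}-M_1>0.05\qquad\text{and}\qquad\Big|\int U_u\,ds\Big|<\frac14\quad\text{on }[1,1.05].$$
The first inequality forces $dM$ to give positive mass to $\{Y=0\}\cap[1,1.05]$. On this set $\|U_u\|^2\ge1/3$, by the averaging argument used above. The second inequality and Lemma 2, with $\lambda\to0$, then give $\sigma(g_u)>0$ there. Hence $G(1.05)>0$.

*Absence of atoms.* For fixed $u>0$, $g_u\ne0$ almost surely, by Lemma 1(iii) and scaling. So $Y_u>0$ almost surely, by Lemma 1(ii). Thus almost every $u$ lies in one of countably many open intervals on which $G(\cdot)$ is constant.

For $x>0$, each of these intervals contains at most one solution of $G(u)=x\sqrt u$. By scaling and Fubini's theorem,
$$P(G=x)=\mathbb E\,\mathrm{Leb}\{u\le1:G(u)=x\sqrt u\}=0.\qquad∎$$

**Proof of Proposition 2.** Assumptions 1 and 2 hold for each $d$. By Theorem 1(i), it suffices to show that $P(G>c\sqrt d)\ge c$.

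Here $\sigma(g_u)=\|g_u\|/\sqrt d$, and $\|g_u\|^2$ is an average of $d$ i.i.d. continuous processes. By the law of large numbers, $c\le\|g_u\|\le C$ on $[1/2,1]$ with probability tending to one. On this event, Proposition 1 gives $G\ge c\sqrt d\,\tilde K$, where $\tilde K\le2$ is the mass that $dM$ gives to $\{Y=0\}\cap[1/2,1]$. So it is enough to prove that $\liminf_d\mathbb E\tilde K>0$.

By Lemma 1, the set $\{Y=0\}$ is null. Therefore
$$\tilde K=M_1-M_{1/2}-\int_{1/2}^1\frac{dM_u}{du}\,du.$$
Let $v^*$ be the largest maximizer of $v\mapsto\mathsf Q_1(B_v)$ on $[0,1]$. Let $D(v)$ be the upper left derivative of $u\mapsto\mathsf Q_u(B_v)$ at $u=1$. At almost every time, the derivative of $M$ is at most the corresponding derivative at a maximizer. By scaling,
$$2\,\mathbb E\tilde K\ge\mathbb EM_1-\mathbb ED(v^*).\tag{13}$$

The arcsine law gives $\mathbb E\,\mathsf Q_u(B_v)=\{v^2+(u-v)^2\}/(8u)$. Hence $\mathbb EM_1\ge1/8$, and $\mathbb ED(v)=(1-2v^2)/8$ for fixed $v<1$.

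We now show that $D(v^*)-(1-2v^{*2})/8\to0$ in probability as $d\to\infty$. Put $h=d^{-50}$. If $v^*>1-h$, then $Y_1\le\Gamma h^{2/5}$. By Lemma 1(ii) with $a=d$, this has probability tending to zero.

For $v\le1-h$, the $k$th coordinate $B^k$ contributes to $dD(v)$ a bounded term. If $B_v^k\ne B^k_1$, this term equals
$$\tfrac12\,\mathsf S^k\operatorname{sgn}(B_v^k-B_1^k)-\tfrac14(\mathsf S^k)^2,\qquad \mathsf S^k=\int_0^1\operatorname{sgn}(B_v^k-B^k_z)\,dz .$$
Take a grid of mesh $h^{10}$. With probability tending to one, every $B^k$ varies by at most $h^3$ on each cell, and every $\mathsf S^k$ by at most $h^2$. The $k$th term then varies by at most $Ch^2$ on a cell, unless $|B_v^k-B_1^k|\le h^3$ at its grid point $v$. That exception has probability at most $h^2$.

Apply Hoeffding's inequality, at all grid points, to the $d$ terms and to the indicators of the exceptions. This gives $\sup_{v\le1-h}|D(v)-(1-2v^2)/8|\to0$ in probability, as required.

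By time reversal, $P(v^*\ge1/2)\ge1/2$. Since $|D|\le1$, we obtain $\mathbb ED(v^*)\le1/8-1/32+o(1)$. By (13), $\mathbb E\tilde K\ge1/64-o(1)$. ∎

**Proof of Corollary 1.** Let $\Xi^{(j)}$ be the polygonal partial sum process of the $\xi_t$ in block $j$, rescaled to $[0,1]$ and divided by $\sqrt m$. The $\Xi^{(j)}$ are i.i.d. The pairs $(\Xi^{(j)},T^{(j)})$ have a common law, because the increments are stationary and records are invariant under translation. On the coupling used for Theorem 1, this pair converges in probability to $(B,G)$.

The variable $G$ is a measurable function of $B$. For $\epsilon>0$, choose a bounded continuous function $F$ on $C([0,1];\mathcal H)$ with $P\{|G-F(B)|>\epsilon\}<\epsilon$. Then $P\{|T^{(j)}-F(\Xi^{(j)})|>2\epsilon\}<2\epsilon$ for large $m$.

Apply the law of large numbers to the i.i.d. variables $F(\Xi^{(j)})$, and let $\epsilon\to0$. The empirical distribution of the $T^{(j)}$ then converges weakly, in probability, to the law of $G$. That law is continuous, so the distribution functions converge uniformly. Since $T_n\to G$ in law, $\hat p_n$ converges in law to the uniform distribution on $[0,1]$.

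For the second statement, note that $T^{(j)}\ge m^{-1/2}$ always. If $N_n=o_p(\sqrt{n/m})$, then $T_n<m^{-1/2}$, and so $\hat p_n=0$, with probability tending to one. ∎
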